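\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\hC}{\widehat{\mathcal{C}}_n}

\begin{document}

\begin{abstract}
An instrument that is fully independent of the error can identify a regression function even when it has fewer mass points than the regressor. We ask how precisely the function can be learned when the regressor is only weakly endogenous. For errors of the control function form $U=\rho V+e$, with $e$ smooth and $\rho$ small, we determine the optimal order of the diameter of an honest confidence set, jointly in $\rho$ and the sample size $n$. For a binary instrument, a regressor with $K\ge3$ values and almost every design, including almost every ordered probit, there are three regimes. Near exogeneity the order is $n^{-1/(2m)}$, where $m-1$ is the largest number of times that the two first-stage distribution functions can be made to cross by reordering the support of the regressor. It then grows like $\rho$ until $\rho\asymp n^{-1/(2K)}$. There it falls abruptly to $n^{-1/K}$, and afterwards it is $n^{-1/2}\rho^{2-K}$. The jump is caused by a spurious real root of the first $K-1$ moment equations, which exists whenever the usual relevance and rank conditions hold. With $r+1<K$ instrument values the worst rate is generically $n^{-1/(2\lceil K/r\rceil)}$. Inverting a Kolmogorov--Smirnov test attains all of these rates without tuning.
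\end{abstract}

\title{Weak Endogeneity and Optimal Inference with Independent, Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\section{Introduction}

We study the precision with which a structural function $g$ can be learned from the model
\begin{equation}\label{E:model}
Y=g(X)+U,\qquad U\indep W,
\end{equation}
when the regressor $X$ has $K$ mass points and the instrument $W$ has fewer. Under mean independence such an instrument cannot identify $g$ \cite{FH}. Full independence supplies many more restrictions \cite{D,P}, and Loh \cite{L} showed how to use them when $W$ is binary. Equating the conditional moments of $Y-h(X)$ across the two values of $W$ gives polynomial equations in the vector $h$. Loh proved that these have finitely many solutions under a relevance condition, and that $K+1$ of them generically single out $g$. He also gave an estimator that converges at rate $n^{-1/2}$ if, in addition, the Jacobian of the first $K-1$ equations has full rank.

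This Jacobian has a curious feature. If $X$ happens to be exogenous, so that $U\indep(X,W)$, then all of its rows are multiples of one vector, and the rank condition fails for every $K\ge3$. More generally, it was noted in \cite{D} that first-order identification in \eqref{E:model} rests on the way the dependence between $X$ and $U$ varies with $W$. Endogeneity is the reason for using the instrument, and it is also a source of the instrument's information. This suggests a question that we have not seen asked: \emph{how much endogeneity does an independent instrument need, and what can be learned when there is less?}

We answer it for errors $U=\rho V+e$. Here $V$ is an unobservable that influences $X$, $e$ is smooth independent noise, and $\rho$ measures endogeneity. The researcher is not told that the error has this form, and must report a confidence set that is valid throughout \eqref{E:model}. For a binary instrument and almost every design, the smallest attainable diameter has the following order, where $\rho_0$ is a constant.
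\[
\begin{array}{c|c}
\text{degree of endogeneity}&\text{optimal diameter}\\ \hline
\rule{0pt}{13pt}0\le\rho\le n^{-1/(2m)}&n^{-1/(2m)}\\
n^{-1/(2m)}\le\rho\ll n^{-1/(2K)}&\rho\\
n^{-1/(2K)}\ll\rho\le\rho_0&n^{-1/2}\rho^{2-K}
\end{array}
\]
The integer $m\in\{2,\dots,K-1\}$ is an explicit function of the first stage. The bias of least squares is proportional to $\rho$. So until $\rho$ passes $n^{-1/(2K)}$, no valid confidence set is of smaller order than the bias that the instrument is meant to remove. The first stage is held fixed throughout, so the instrument is not weak in the usual sense.

Section \ref{S:model} sets out the model, allowing any instrument with fewer than $K$ values. In Section \ref{S:ident} we count the moments needed to identify $g$. Under exogeneity the count is $m$, and for a binary instrument Theorem \ref{T:cross} expresses it through crossings of the first-stage distribution functions. Under endogeneity, Theorem \ref{T:ghost} shows that the $K-1$ equations that identify $g$ locally never do so globally. Propositions \ref{P:generic} and \ref{P:probit} show that one more equation is enough for almost every design and for almost every ordered probit.

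Section \ref{S:est} contains the statistical results. Theorem \ref{T:upper} bounds the size of a confidence set obtained by inverting a Kolmogorov--Smirnov test, and Theorem \ref{T:lower} gives the matching lower bound. We compare these with work on singular moment conditions and on mixture models in \S\ref{SS:disc}. The proofs are collected in the Appendix, Section \ref{S:proofs}.

\section{Model}\label{S:model}

Let $X$ take values in $[K]=\{1,\dots,K\}$ and $W$ in $\{0,\dots,r\}$, where $1\le r\le K-2$. A binary instrument has $r=1$. We absorb the intercept into $U$, so that $g$ is a vector of effects relative to the first level of $X$:
\[
g\in\G\equiv\{h\in\R^K:h_1=0\}.
\]
We write $h_k$ or $h(k)$ as convenient, $\norm{\cdot}$ for the maximum norm, and $\E_w$ for expectation given $W=w$.

Let $\mathcal P$ be the set of all pairs $(P,g)$ in which $P$ is a law of $(Y,X,W)$ that gives positive probability to each value of $W$, $g\in\G$, and $Y-g(X)\indep W$ under $P$. The pair is \emph{point identified} if no other element of $\G$ can be paired with $P$. A confidence set $\mathcal C_n\subset\G$, computed from $n$ iid observations, is \emph{honest} at level $1-\alpha$ if $P^n(g\in\mathcal C_n)\ge1-\alpha$ for all $(P,g)\in\mathcal P$.

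A \emph{design} is a law of $(V,X,W)$ with $V$ real, $V\indep W$, and $\pi_w\equiv\P(W=w)>0$ for all $w$. Fix a design, and a variable $e$ independent of $(V,X,W)$. We evaluate confidence sets at the laws $P_{g,\rho}$ generated by
\begin{equation}\label{E:family}
Y=g(X)+\rho V+e,\qquad \rho\ge0.
\end{equation}
Negative $\rho$ is covered by changing the sign of $V$.

\begin{asm}[Regularity]\label{A:reg}
$\E[\exp(tV^2)]<\infty$ for some $t>0$. The variable $e$ has a positive, infinitely differentiable density $\phi$, and for each $j\ge0$ there is $C_j$ such that
\[
\int\frac{\phi^{(j)}(y-z)^2}{\phi(y)}\dd y\le C_j\exp(C_jz^2)\qquad\text{for all }z\in\R.
\]
\end{asm}

Normal, logistic and Student densities all qualify.

The residual of a candidate $h=g-\delta$ is $\rho V+\delta(X)+e$. We therefore define, for $j\ge1$ and $1\le w\le r$,
\begin{align}
M_j^w(\rho,\delta)&\equiv\E_w[(\rho V+\delta(X))^j]-\E_0[(\rho V+\delta(X))^j]
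=\sum_{i=0}^{j-1}\binom ji\rho^i\sum_{k=1}^Kb_i^w(k)\,\delta_k^{\,j-i},\label{E:M}\\
b_i^w(k)&\equiv\E_w[V^i\one_{X=k}]-\E_0[V^i\one_{X=k}].\nonumber
\end{align}
Because $V\indep W$, each $b_i^w$ lies in $H\equiv\{b\in\R^K:\sum_kb(k)=0\}$, which is why the term $i=j$ is absent. The vectors $b_0^w$ are the differences of first-stage probabilities. The polynomial $M_j^w$ is homogeneous of degree $j$ in $(\rho,\delta)$. We collect the first $j$ moments in the map
\[
\Lambda_j(\rho,\cdot)\equiv\big(M_i^w(\rho,\cdot)\big)_{i\le j,\,w\le r}:\G\to\R^{rj}.
\]
Its roots are understood to lie in $\G$ unless we call them complex.

\section{Identification by Moments}\label{S:ident}

Three integers will determine the rates:
\begin{align*}
m&\equiv\min\{j:\ 0\text{ is the only root of }\Lambda_j(0,\cdot)\},\\
q&\equiv\lceil(K-1)/r\rceil,\\
J&\equiv\min\{j:\ 0\text{ is the only root of }\Lambda_j(1,\cdot)\},
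\end{align*}
with $\min\emptyset=\infty$. Thus $m$ moments identify $g$ when $\rho=0$, and by homogeneity $J$ moments do so when $\rho>0$. It takes $q$ moments to have at least as many equations as unknowns. All three are at least $2$, since $r\le K-2$.

\begin{asm}[First stage]\label{A:first}
$m\le q$, and $\Lambda_{m-1}(0,\cdot)$ has a nonzero root at which its derivative has rank $r(m-1)$.
\end{asm}

\begin{asm}[Rank]\label{A:rank}
The vectors $b_i^w$ with $i\le q-2$ are linearly independent, and those with $i\le q-1$ span $H$.
\end{asm}

\begin{asm}[Identification]\label{A:id}
$J<\infty$.
\end{asm}

The derivative of $M_j^w(1,\cdot)$ at $0$ is $\delta\mapsto j\langle b_{j-1}^w,\delta\rangle$, and this pairing identifies $H$ with the dual of $\G$. Assumption \ref{A:rank} therefore says that at $0$ the derivative of $\Lambda_{q-1}(1,\cdot)$ is surjective and that of $\Lambda_q(1,\cdot)$ is injective. When $r=1$, $\rho>0$ and $e$ has enough moments, it is equivalent to Assumption 5 of \cite{L}.

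Under Assumptions \ref{A:reg}--\ref{A:id}, every pair $(P_{g,\rho},g)$ is point identified. Indeed, the characteristic function of $e$ does not vanish near $0$, so $\rho V+\delta(X)+e\indep W$ forces all $M_j^w(\rho,\delta)$ to vanish. The slow rates below thus occur at point identified laws.

\subsection{Identification when $X$ is Exogenous}

Let $r=1$ and put $d_k\equiv\P(X=k|W=1)-\P(X=k|W=0)$. The relevance condition of \cite[Assumption 1]{L} is
\begin{equation}\label{E:rel}
\sum_{k\in S}d_k\ne0\qquad\text{for every nonempty }S\subsetneq[K].
\end{equation}
For a permutation $\tau$ of $[K]$, consider the partial sums $S_i=d_{\tau(1)}+\dots+d_{\tau(i)}$, $1\le i\le K-1$. They are the differences between the two conditional distribution functions of $X$ when its support is ordered by $\tau$. Let $N(d)$ be the maximum over $\tau$ of the number of sign changes in $S_1,\dots,S_{K-1}$.

\begin{theorem}\label{T:cross}
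If $r=1$ and \eqref{E:rel} holds, then $m=N(d)+1$ and Assumption \ref{A:first} is satisfied.
\end{theorem}

\begin{corollary}\label{C:cross}
In the setting of Theorem \ref{T:cross}, let $K_+$ and $K_-$ be the numbers of positive and negative $d_k$. Then $m\le\min\{2K_+,2K_-,K-1\}$, and $m=2$ if and only if $\min\{K_+,K_-\}=1$. The value $m=K-1$ occurs on a nonempty open set of first stages.
\end{corollary}

An instrument that raises the probability of a single level of $X$ therefore gives the rate $n^{-1/4}$ at exogeneity, however large $K$ is. In general the magnitudes of the $d_k$ matter as well as their signs. The following first stages have $K=5$.
\[
\begin{array}{l|c|c}
\hfil100\,d&m&\text{rate at }\rho=0\\ \hline
\rule{0pt}{13pt}(10,\,11,\,12,\,2,\,-35)&2&n^{-1/4}\\
(10,\,11,\,12,\,-3,\,-30)&3&n^{-1/6}\\
(10,\,11,\,12,\,-16,\,-17)&4&n^{-1/8}
\end{array}
\]
In the last row the order $10,-16,11,-17,12$ gives the alternating sums $10,-6,5,-12$.

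\subsection{Identification when $X$ is Endogenous}

One might hope that the moments that identify $g$ locally would sometimes identify it globally. With a relevant binary instrument this never happens under the rank condition.

\begin{theorem}\label{T:ghost}
Under Assumptions \ref{A:first} and \ref{A:rank}, $J\ge\lceil K/r\rceil$. In particular, if $r=1$ and \eqref{E:rel} and Assumption \ref{A:rank} hold, then $\Lambda_{K-1}(1,\cdot)$ has a nonzero real root.
\end{theorem}

The reason is parity. When $r=1$ the system has $(K-1)!$ complex roots, counted with multiplicity. This number is even, the true root is simple, and nonreal roots come in pairs. For $K=3$ the spurious root is explicit: if $v$ spans $\{\delta\in\G:\langle d,\delta\rangle=0\}$, it is $-2\langle b_1^1,v\rangle v/\sum_kd_kv_k^2$.

The theorem is algebraic, so it may be applied with $V=U$ to any law in \eqref{E:model} that has the necessary moments. Hence, for $K\ge3$ and under Assumptions 1 and 5 of \cite{L}, the population version of the system solved in the first step of Loh's estimator always has a second real solution. The second step, which selects among the solutions, cannot be omitted.

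\subsection{Genericity of the Assumptions}

The bound in Theorem \ref{T:ghost} is typically attained.

\begin{proposition}\label{P:generic}
Let $q'=\lceil K/r\rceil$. For Lebesgue almost every array $(b_i^w)_{0\le i<q',\,1\le w\le r}\in H^{rq'}$, Assumptions \ref{A:first}--\ref{A:id} hold and $J=q'$. The arrays that arise from designs with bounded $V$ contain an open set.
\end{proposition}

For a binary instrument this lowers the generic count of $K+1$ moments in \cite[Proposition 3.5]{L} to $K$, which is optimal. A parametric family could lie inside the exceptional null set, so we treat the standard selection model separately.

\begin{proposition}\label{P:probit}
Let $W$ be binary and $V$ standard normal, and let $X=k$ if and only if $a_{k-1}<\lambda W+V\le a_k$, where $-\infty=a_0<a_1<\dots<a_K=\infty$. For Lebesgue almost every $(a_1,\dots,a_{K-1},\lambda)$, condition \eqref{E:rel} and Assumptions \ref{A:first}--\ref{A:id} hold, and $J=K$.
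\end{proposition}

\section{Estimation when Endogeneity is Weak}\label{S:est}

Under our assumptions $2\le m\le q\le J<\infty$. For $\ve>0$ and $\rho\in[0,1]$ define
\begin{equation}\label{E:R}
R(\ve,\rho)\equiv\begin{cases}\max\{\ve^{1/m},\rho\}&\text{if }\rho^J\le\ve,\\ \ve\rho^{1-q}&\text{if }\rho^J>\ve.\end{cases}
\end{equation}
In the second case $R(\ve,\rho)\le\rho$. Hence $R$ is nondecreasing in $\ve$ and never exceeds $\max\{\ve^{1/m},\rho\}$. We show that $R(n^{-1/2},\rho)$ is the optimal rate, up to constants multiplying $R$ and its first argument.

\subsection{An Adaptive Confidence Set}

Let $n_w$ be the number of observations with $W_i=w$, and let $\widehat F_w^h$ be the empirical distribution function of $Y_i-h(X_i)$ among them. Put
\[
T_n(h)\equiv\max_{1\le w\le r}\sup_y\big|\widehat F_w^h(y)-\widehat F_0^h(y)\big|,\qquad
\hC\equiv\left\{h\in\G:T_n(h)\le\sqrt{\frac{2\log(2(r+1)/\alpha)}{\min_wn_w}}\right\}.
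\]
Let $\hat g$ be any estimator with $T_n(\hat g)\le\inf_{\G}T_n+n^{-1/2}$. If some $n_w$ is zero, set $\hC=\G$ and $\hat g=0$. Neither construction uses $\rho$, $\phi$, the design, or a bound on $g$.

\begin{theorem}\label{T:upper}
The set $\hC$ is honest at level $1-\alpha$ for every $n$. Under Assumptions \ref{A:reg}--\ref{A:id} there is $\rho_0\in(0,1)$ with the following property. For all $\alpha,\eta\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $g\in\G$ and $\rho\in[0,\rho_0]$,
\[
\sup_{h\in\hC\cup\{\hat g\}}\norm{h-g}\le C\,R(Cn^{-1/2},\rho)
\]
on an event of $P_{g,\rho}^n$-probability at least $1-\eta$.
\end{theorem}

\subsection{Optimality}

The next result shows that this rate cannot be improved, even if coverage is required only at point identified laws.

\begin{theorem}\label{T:lower}
Under Assumptions \ref{A:reg}--\ref{A:id} there is $\rho_0\in(0,1)$ with the following property. For every $\eta\in(0,1)$ there is $c>0$ such that, for all $n\ge1$, $g\in\G$ and $\rho\in[0,\rho_0]$, some point identified pair $(P',h)\in\mathcal P$ satisfies
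\[
\norm{h-g}\ge c\,R(cn^{-1/2},\rho)\qquad\text{and}\qquad \mathrm{TV}\big(P_{g,\rho}^n,(P')^n\big)\le\eta,
\]
where $\mathrm{TV}$ is total variation distance. Consequently:
\begin{enumerate}
\item Every confidence set with coverage at least $1-\alpha$ at all point identified pairs has diameter at least $c\,R(cn^{-1/2},\rho)$ with $P_{g,\rho}^n$-probability at least $1-2\alpha-\eta$.
\item Under at least one of the two laws, any given estimator errs by at least $\frac c2R(cn^{-1/2},\rho)$ with probability at least $(1-\eta)/2$.
\end{enumerate}
\end{theorem}

Setting $q=K-1$ and $J=K$ in \eqref{E:R} gives the table in the Introduction. For small $\ve$, the maximum of $R(\ve,\cdot)$ over $[0,\rho_0]$ is $\ve^{1/J}$, attained at $\rho=\ve^{1/J}$. Together with Section \ref{S:ident} this gives the following.

\begin{corollary}\label{C:worst}
Under Assumptions \ref{A:reg}--\ref{A:id} and for $\alpha<1/2$, the optimal diameter, in the sense of Theorems \ref{T:upper} and \ref{T:lower}, has order $n^{-1/(2m)}$ at $\rho=0$ and $n^{-1/2}$ at each fixed $\rho\in(0,\rho_0]$. Its worst order over $[0,\rho_0]$ is $n^{-1/(2J)}$, where $J\ge\lceil K/r\rceil$ with equality for almost every design.
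\end{corollary}

For a binary instrument $J\ge K>m$, so the worst rate is slower than the rate at every fixed $\rho$, including $\rho=0$. In the generic case, halving the worst-case rate takes $4^K$ times as many observations. The rate jumps at $\rho\asymp n^{-1/(2J)}$ exactly when $J>q$, which for generic designs means that $r$ divides $K-1$.

The jump matters for conventional inference. Take $r=1$ and
\[
n^{-1/(2(K-1))}\ll\rho_n\ll n^{-1/(2K)}.
\]
Inverting the Jacobian suggests standard errors of order $n^{-1/2}\rho_n^{2-K}=o(\rho_n)$. Suppose that a set of diameter $o_p(\rho_n)$ covers $g$ with limiting probability $1-\alpha$ under $P_{g,\rho_n}$. Theorem \ref{T:lower} shows that its coverage is at most $\alpha+o(1)$ along some sequence of point identified laws. In this range the data cannot tell the true root from the spurious root of Theorem \ref{T:ghost}, and a calculation local to one root does not reveal the other.

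\subsection{Discussion, Comparison with Other Singular Problems}\label{SS:disc}

The closest earlier result is \cite[Theorem 4.4]{L}, which gives the rate $n^{-1/2}$ at a fixed law with a nonsingular Jacobian. Efficiency in regular models with independence restrictions is studied in \cite{P}. For continuous regressors, \cite{D,CFF} give upper bounds under source conditions on the derivative at a fixed law. Our bounds are two-sided, include the singular point, and are uniform in a neighborhood of it. The procedures themselves are of a familiar kind. Minimum distance from independence goes back to \cite{Man}, and confidence sets that invert tests of independence between residual and instrument appear in \cite{IR,SHPP}. Our contribution is to find the optimal rate and show that such a set attains it.

Singular Jacobians are known to produce the rate $n^{-1/4}$ when second derivatives restore identification \cite{Sar,DH}. Slower powers arise when an information matrix loses one dimension and several derivatives vanish \cite{RCBR}. With a binary instrument at exogeneity, the Jacobian loses $K-2$ dimensions, and the exponent depends on whether a polynomial system has a nonzero real root. Systems with the same role occur for overfitted mixtures \cite{HN}. Theorem \ref{T:cross} solves ours for every relevant first stage. Its existence step is a variant of the Hobby--Rice theorem \cite{HR}, for polynomials, in which the steps have prescribed unequal heights.

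We borrow from the mixture literature the method of comparing smoothed distributions through their moments \cite{HK,WY}. It is also known there that a uniform rate can be slower than all pointwise rates \cite{HK}. The distinction between the moments that give a finite list of candidates and those that give a unique one is central in orbit recovery \cite{BBK}. Theorem \ref{T:ghost} shows that a binary instrument always creates such a gap.

Our results concern the family \eqref{E:family}, with $K$ and the design fixed. Rough noise, or endogeneity that enters other than additively, may lead to different exponents. We have not determined the constants.

\section{Appendix: Proofs}\label{S:proofs}

\subsection{Proofs of Theorem \ref{T:cross} and Corollary \ref{C:cross}}

We use the following standard fact.
\begin{itemize}
\item[($*$)] A nonzero, compactly supported step function that is orthogonal to all polynomials of degree less than $j$ changes sign at least $j$ times.
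\end{itemize}
Otherwise the polynomial with one simple root at each change of sign would have degree less than $j$ and a nonzero integral against the function.

For $\delta\in\R^K$ let $F_\delta(t)=\sum_kd_k\one_{\delta_k\le t}$. Since $\sum_kd_k=0$, this function has compact support, and
\[
\sum_kd_k\delta_k^j=-j\int t^{j-1}F_\delta(t)\dd t\qquad(j\ge1).
\]
So $\Lambda_j(0,\delta)=0$ if and only if $F_\delta$ is orthogonal to all polynomials of degree less than $j$. This property is unaffected by adding a constant to $\delta$.

Write $N=N(d)$. A nonzero $\delta\in\G$ is nonconstant. The successive values of $F_\delta$ on $[\min_k\delta_k,\max_k\delta_k)$ form a subsequence of $S_1,\dots,S_{K-1}$, for any $\tau$ that sorts $\delta$. They are nonzero by \eqref{E:rel} and change sign at most $N$ times. By ($*$), $m\le N+1\le K-1=q$. In particular $N\ge1$.

For the reverse inequality we need the following.

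\begin{lemma}\label{L:steps}
Let $s_0,\dots,s_N$ be nonzero numbers of alternating sign. There are $0=t_0<t_1<\dots<t_{N+1}=1$ such that
\begin{equation}\label{E:steps}
\sum_{l=0}^Ns_l\int_{t_l}^{t_{l+1}}t^i\dd t=0,\qquad i=0,\dots,N-1.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $s_0>0$. The admissible vectors $s$ then form an open orthant $O$. We show that the subset $O'$ on which a solution exists is nonempty, open and closed in $O$.

For any fixed distinct knots, \eqref{E:steps} consists of $N$ linear equations in $N+1$ unknowns $s_l$, and so has a nonzero solution. By ($*$) its entries are nonzero and alternate in sign. Thus $O'\ne\emptyset$.

The Jacobian of \eqref{E:steps} in $t_1,\dots,t_N$ has entries $(s_{l-1}-s_l)t_l^i$. It is a Vandermonde matrix with nonzero column factors, so $O'$ is open by the implicit function theorem.

Finally, let a sequence in $O'$ converge to $s\in O$. Along a subsequence the knots converge, and \eqref{E:steps} holds in the limit. If two limiting knots coincided, we would have a nonzero step function with at most $N$ steps that is orthogonal to all polynomials of degree less than $N$. This contradicts ($*$). So $s\in O'$, and $O'=O$ by connectedness.
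\end{proof}

Choose $\tau$ and $i_0<\dots<i_N$ such that the sums $s_l=S_{i_l}$ alternate in sign, and take knots from Lemma \ref{L:steps}. With $i_{-1}=0$ and $i_{N+1}=K$, put
\[
u_{\tau(i)}=t_l\qquad\text{for }i_{l-1}<i\le i_l,\quad l=0,\dots,N+1.
\]
Then $F_u=s_l$ on $[t_l,t_{l+1})$. After subtracting $u_1$ from every coordinate, $u$ is a nonzero root of $\Lambda_N(0,\cdot)$. Hence $m=N+1$. The derivative at $u$ has entries $jd_ku_k^{j-1}$, for $j\le N$ and $k\ge2$. Each $d_k$ is nonzero and $u_2,\dots,u_K$ take at least $N+1$ distinct values, so the rank is $N$. This proves Theorem \ref{T:cross}.

For the corollary, consider the walk $0,S_1,\dots,S_{K-1},0$ for a maximizing $\tau$. Its first step, the $N$ steps at which it changes sign, and its last step are $m+1$ steps of alternating sign. Thus $K_\pm\ge\lfloor(m+1)/2\rfloor\ge m/2$, which gives the upper bound. In particular $m=2$ if $\min\{K_+,K_-\}=1$.

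Now suppose $K_+,K_-\ge2$. Let $D$ be the sum of the positive $d_k$, let $\beta_+$ be the smallest of them, and let $-\beta_-$ be the negative $d_k$ closest to zero. Then $\beta_\pm\le D/2$, and $\beta_+\ne\beta_-$ by \eqref{E:rel}, so $\beta_++\beta_-<D$. List $\beta_+$ first, then the negative terms other than $-\beta_-$, then the remaining positive terms, and $-\beta_-$ last. The partial sums pass through $\beta_+>0$, $\beta_++\beta_--D<0$ and $\beta_->0$. Hence $m\ge3$.

Lastly, alternation of $S_1,\dots,S_{K-1}$ in the natural order defines a nonempty open cone in $H$, and \eqref{E:rel} removes only finitely many hyperplanes from it. \qed

\subsection{Proof of Theorem \ref{T:ghost}}

The derivative of $\Lambda_{q-1}(1,\cdot)$ at $0$ is surjective, and $r(q-1)\le K-2$. So its roots near $0$ form a manifold of positive dimension, and $J\ge q$. If $r$ does not divide $K-1$, then $\lceil K/r\rceil=q$ and we are done.

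Suppose that $rq=K-1$. Then $\lceil K/r\rceil=q+1$, and we must find a nonzero root of $\Lambda_q(1,\cdot)$. We use two results from \cite[Chapter 3]{CLO}.
\begin{itemize}
\item The resultant of $p$ forms of degrees $j_1,\dots,j_p$ in $p$ variables is a homogeneous polynomial in their coefficients. It vanishes exactly when they have a common nonzero complex root, and equals $1$ at $(x_1^{j_1},\dots,x_p^{j_p})$.
\item (B\'ezout) If the top-degree forms of $p$ polynomials of degrees $j_1,\dots,j_p$ have no common nonzero root, then the polynomials have exactly $j_1\cdots j_p$ roots in $\C^p$, counted with multiplicity.
\end{itemize}

List the components of $\Lambda_q$ as $G_2,\dots,G_K$, with degrees $j_2,\dots,j_K$. For real $t$, consider the equations
\begin{equation}\label{E:perturb}
G_k(1,x)+t\,x_k^{j_k}=0,\qquad k=2,\dots,K.
\end{equation}
Their top-degree forms are $G_k(0,x)+tx_k^{j_k}$. The resultant of these is a monic polynomial in $t$, so it is nonzero for all small $t\ne0$. For such $t$, \eqref{E:perturb} has $(q!)^r$ complex roots with multiplicity, an even number because $q\ge2$. Nonreal roots occur in conjugate pairs of equal multiplicity. The root $0$ is simple for small $t$, by Assumption \ref{A:rank}. Hence there is a real root $x_t\ne0$.

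Let $t\to0$ along a sequence on which $x_t/\norm{x_t}\to v$ and $\norm{x_t}$ converges in $[0,\infty]$. If the limit is $0$, then dividing \eqref{E:perturb} by $\norm{x_t}$ shows that $v$ is in the kernel of the derivative of $\Lambda_q(1,\cdot)$ at $0$, contrary to Assumption \ref{A:rank}. If it is $\infty$, then dividing the $k$th equation by $\norm{x_t}^{j_k}$ gives $\Lambda_q(0,v)=0$, contrary to $m\le q$. So $x_t$ converges to a nonzero root of $\Lambda_q(1,\cdot)$. \qed

\subsection{Proofs of the Genericity Results}

\begin{proof}[Proof of Proposition \ref{P:generic}]
Almost every array is in general position in $H$. Since $r(q-1)<\dim H\le rq$ and $q\le q'$, Assumption \ref{A:rank} holds almost everywhere.

We turn to Assumption \ref{A:first}. For almost every $b_0=(b_0^w)_w$, the vector $b_0^1$ satisfies \eqref{E:rel}. A nonzero root of $\Lambda_j(0,\cdot)$ then takes more than $j+1$ distinct values. Otherwise the Vandermonde matrix with exponents $0,\dots,j$ would force $b_0^1$ to sum to zero on each of its level sets. Such a root therefore lies in the open set $O_j\subset\G$ where $\one,\delta,\dots,\delta^j$ (with powers taken coordinatewise) are linearly independent. For $\delta\in O_j$, the linear map $b_0\mapsto\Lambda_j(0,\delta)$ from $H^r$ to $\R^{rj}$ is surjective.

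The transversality theorem \cite[\S2.3]{GP} states that if $0$ is a regular value of a smooth map of $(b,\delta)$, then for almost every $b$ it is a regular value of the map of $\delta$ alone. So for almost every $b_0$ and all $j\le q$, the derivative of $\Lambda_j(0,\cdot)$ has rank $rj$ at every nonzero root. By homogeneity the root itself lies in the kernel of this derivative. Its existence therefore implies $rj\le K-2$, that is, $j<q$. Hence $m\le q$, and the case $j=m-1$ gives the rest of Assumption \ref{A:first}.

Next fix $\delta\in\G\setminus\{0\}$. By \eqref{E:M}, $M_j^w(1,\delta)$ is $j\langle b_{j-1}^w,\delta\rangle$ plus terms involving only $b_0^w,\dots,b_{j-2}^w$. Thus the linear map $b\mapsto\Lambda_{q'}(1,\delta)$ is surjective. The pairs $(b,\delta)$ with $\delta\ne0$ and $\Lambda_{q'}(1,\delta)=0$ therefore form a manifold of dimension
\[
\dim H^{rq'}+K-1-rq'<\dim H^{rq'}.
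\]
Its projection to $H^{rq'}$ is null. So $J\le q'$ almost everywhere, and Theorem \ref{T:ghost} gives equality.

For the last claim, let $V$ be uniform on $\{1,\dots,q'\}$. Set $\P(X=k|V=l,W=w)=1/K+\theta_l^w(k)$, with $\theta_l^0=0$ and small $\theta_l^w\in H$. Then $b_i^w=\frac1{q'}\sum_ll^i\theta_l^w$, which is an invertible linear function of $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:probit}]
We drop the superscript $w$ and use \eqref{E:M} to define $\Lambda_K$ for complex arrays $b=(b_0,\dots,b_{K-1})$ with $\sum_kb_i(k)=0$. Let $\mathcal B$ be the set of arrays for which at least one of the following holds:
\begin{enumerate}
\item[(i)] $b_0$ violates \eqref{E:rel};
\item[(ii)] $b_0,\dots,b_{K-2}$ are linearly dependent;
\item[(iii)] $\Lambda_K(1,x)=0$ for some nonzero $x\in\C^K$ with $x_1=0$.
\end{enumerate}
By Theorems \ref{T:cross} and \ref{T:ghost}, it suffices to show that the probit array avoids $\mathcal B$ almost everywhere.

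The set $\mathcal B$ is invariant under scalar multiplication. It is also closed. This is clear for (i) and (ii). Given a convergent sequence of arrays satisfying (iii), pass to a subsequence on which the roots $x$ converge in direction, to $v$, and $\norm x$ converges in $[0,\infty]$. A finite positive limit gives (iii) for the limiting array. The limit $0$ gives $\langle b_i,v\rangle=0$ for all $i$, hence (ii). The limit $\infty$ gives $\sum_kb_0(k)v_k^j=0$ for $0\le j\le K$, hence (i) by the Vandermonde argument above. Projections of constructible sets are constructible, and a constructible subset of a complex vector space that is closed in the usual topology is algebraic \cite[Chapter 2]{Mum}. Thus $\mathcal B$ is algebraic.

Let $\psi$ be the standard normal density. In the probit model
\[
b_i(k)=\nu_{i,k-1}-\nu_{i,k},\qquad \nu_{i,k}=\int_{a_k-\lambda}^{a_k}v^i\psi(v)\dd v\quad(1\le k\le K-1),\qquad\nu_{i,0}=\nu_{i,K}=0.
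\]
So $b/\lambda$ extends to an analytic function of $(a,\lambda)\in\R^K$. Let $b^\circ(\omega,a)$ be the array obtained by putting $\nu_{i,k}=\omega_ka_k^i$ instead. The value of $b/\lambda$ at $\lambda=0$ is $b^\circ(\omega,a)$ with $\omega_k=\psi(a_k)$.

We claim that $b^\circ(\omega,a)\notin\mathcal B$ for some complex $(\omega,a)$. Take $\omega_k=3^k$, so that no nontrivial combination of the $\omega_k$ with coefficients in $\{-1,0,1\}$ vanishes. Every nonempty proper subsum of $b_0$ is such a combination, which excludes (i). Distinct $a_k$ exclude (ii). For (iii), put $s_k=a_k+x_k$ and $t_k=a_k+x_{k+1}$. The map $(a,x)\mapsto(s,t)$ is a linear isomorphism onto $\C^{2K-2}$, and the equations become
\[
\sum_{k=1}^{K-1}\omega_k(t_k^j-s_k^j)=0,\qquad j=1,\dots,K.
\]
They hold trivially for $j=0$ too. If the $s_k$ and $t_k$ together take at most $K+1$ distinct values, then the net weight at each value is zero. By the choice of $\omega$ this forces $s_k=t_k$ for all $k$, so $x=0$. At any solution with $x\ne0$ there are thus more than $K+1$ distinct values, and the Jacobian in $(s,t)$ has rank $K$. These solutions, if there are any, form a complex manifold of dimension $K-2$. Its projection to $a\in\C^{K-1}$ is null, and the claim follows.

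Hence there is a polynomial $\Pi$ that vanishes on $\mathcal B$ and for which $\Pi(b^\circ(\omega,a))$ is a nonzero polynomial in $(\omega,a)$. The $2K-2$ functions $a_k$ and $\psi(a_k)$ on $\R^{K-1}$ are algebraically independent. So the analytic function $\Pi(b/\lambda)$ is not identically zero on $\{\lambda=0\}$, and its zero set in $\R^K$ is null.
\end{proof}

\subsection{Proofs of Theorems \ref{T:upper} and \ref{T:lower}}

Assumptions \ref{A:reg}--\ref{A:id} are in force. In the four lemmas below, $c$ and $C$ are positive constants that depend only on the design and $\phi$ and may change from line to line. For $\rho\ge0$ and $\delta\in\G$ write
\[
\sigma=\rho+\norm\delta,\qquad Z=\rho V+\delta(X),\qquad\Delta(\rho,\delta)=\norm{\Lambda_J(\rho,\delta)}.
\]
Let $F_w$ and $f_w$ be the distribution function and density of the residual $Z+e$ given $W=w$. Let $f=\sum_w\pi_wf_w$, and let $\Phi$ be the distribution function of $e$. Define
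\[
\kappa(\rho,\delta)=\max_w\sup_y|F_w(y)-F_0(y)|,\qquad I(\rho,\delta)=\sum_w\pi_w\int f_w\log\frac{f_w}{f}.
\]
The first two lemmas find the radius of the set $\{\delta:\Delta\le\ve\}$. The other two relate $\Delta$ to $\kappa$ and $I$.

\begin{lemma}\label{L:below}
There are $0<a<1<A$ such that, whenever $\delta\ne0$ and $\sigma\le1$,
\[
\Delta(\rho,\delta)\ge c\cdot\begin{cases}\norm\delta^m&\text{if }\norm\delta\ge A\rho,\\ \rho^J&\text{if }a\rho\le\norm\delta\le A\rho,\\ \rho^{q-1}\norm\delta&\text{if }\norm\delta\le a\rho.\end{cases}
\]
In particular $\norm\delta\sigma^{J-1}\le C\Delta(\rho,\delta)$.
\end{lemma}

\begin{proof}
The map $\Lambda_m(0,\cdot)$ has no root on the unit sphere. By compactness there is $A>1$ such that $\norm{\Lambda_m(t,u)}\ge c$ for $\norm u=1$ and $0\le t\le1/A$. Take $(t,u)=(\rho,\delta)/\norm\delta$. Homogeneity and $\norm\delta\le1$ give the first bound.

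The derivative of $\Lambda_q(1,\cdot)$ at $0$ is injective, so there is $a\in(0,1)$ such that $\norm{\Lambda_q(1,x)}\ge c\norm x$ for $\norm x\le a$. Also $\norm{\Lambda_J(1,x)}\ge c$ on the compact set $a\le\norm x\le A$. Taking $x=\delta/\rho$ gives the other two bounds.

For the final assertion, note that $m\le q\le J$, that $\norm\delta\ge\sigma/2$ in the first case, and that $\rho\ge\sigma/(1+A)$ in the others.
\end{proof}

\begin{lemma}\label{L:above}
For all $\ve\in(0,1]$ and $\rho\in[0,1]$ there is $\delta\in\G$ with
\[
cR(\ve,\rho)\le\norm\delta\le CR(\ve,\rho)\qquad\text{and}\qquad\Delta(\rho,\delta)\le C\ve.
\]
\end{lemma}

\begin{proof}
Scale the root in Assumption \ref{A:first} to have norm one. The implicit function theorem gives $t_0\in(0,1]$ and a curve $u(t)$, $0\le t\le t_0$, with $\Lambda_{m-1}(t,u(t))=0$ and $\frac12\le\norm{u(t)}\le2$. By the definition of $J$, $\Lambda_{J-1}(1,\cdot)$ has a root $x^*\ne0$. By the first paragraph of the proof of Theorem \ref{T:ghost}, there is a curve $x(t)$, $0\le t\le1$, with $\Lambda_{q-1}(1,x(t))=0$ and $ct\le\norm{x(t)}\le Ct$. We use one of these in each of three cases.

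Suppose $\rho\le t_0\ve^{1/m}$. Then $\rho^J\le\ve$ and $R=\ve^{1/m}$. Take $\delta=Ru(\rho/R)$. Then $M_j^w(\rho,\delta)=R^jM_j^w(\rho/R,u(\rho/R))$. This vanishes for $j<m$ and is at most $CR^m=C\ve$ in absolute value for $m\le j\le J$.

Suppose $\rho>t_0\ve^{1/m}$ and $\rho^J\le\ve$. Then $\rho\le R\le\rho/t_0$. Take $\delta=\rho x^*$. Only the moments of order $J$ contribute to $\Delta$, so $\Delta\le C\rho^J\le C\ve$.

Suppose $\rho^J>\ve$. Put $t=\ve\rho^{-q}$, which is at most $\rho^{J-q}\le1$, and take $\delta=\rho x(t)$. Its norm is of order $\rho t=R$. Now $M_j^w(\rho,\delta)=\rho^jM_j^w(1,x(t))$ vanishes for $j<q$. Since $M_j^w(1,0)=0$, it is at most $C\rho^qt=C\ve$ in absolute value for $q\le j\le J$.
\end{proof}

\begin{lemma}\label{L:compare}
There is $\sigma_0\in(0,1]$ such that $\kappa\ge c\Delta$ and $I\le C\Delta^2$ whenever $\sigma\le\sigma_0$.
\end{lemma}

\begin{proof}
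By Assumption \ref{A:reg} and the Cauchy--Schwarz inequality, every derivative of $\phi$ is integrable, and hence every derivative is bounded. We treat two cases together. In the first, $\Psi=\Phi$ and $|\cdot|_*$ is the supremum norm. In the second, $\Psi=\phi$ and $|\chi|_*^2=\int\chi^2/f$. In both cases, if $\sigma_0$ is small,
\begin{equation}\label{E:shift}
|\Psi^{(j)}(\cdot-z)|_*\le C\exp(Cz^2)\qquad(1\le j\le J+1,\ z\in\R).
\end{equation}
The first case is clear. In the second, Jensen's inequality gives $1/f(y)\le\E[1/\phi(y-Z)]$, so
\[
|\phi^{(j)}(\cdot-z)|_*^2\le C_j\E[\exp(C_j(z-Z)^2)]\le C_j\exp(2C_jz^2)\,\E[\exp(2C_jZ^2)].
\]
The last expectation is bounded for small $\sigma_0$, because $|Z|\le\bar Z\equiv\sigma(1+|V|)$.

Let $\Theta(y,z)=\Psi(y-z)-\sum_{j=0}^J\frac{(-z)^j}{j!}\Psi^{(j)}(y)$. Since $V\indep W$, the quantity $\E_w[\Theta(y,\rho V)]$ does not depend on $w$. Therefore
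\begin{equation}\label{E:taylor}
\E_w[\Psi(y-Z)]-\E_0[\Psi(y-Z)]=\sum_{j=1}^J\frac{(-1)^j}{j!}M_j^w(\rho,\delta)\Psi^{(j)}(y)+B_w(y)-B_0(y),
\end{equation}
where $B_w(y)=\E_w[\Theta(y,Z)-\Theta(y,\rho V)]$. Subtracting $\Theta(y,\rho V)$ makes the remainder proportional to $\norm\delta$, which is needed when $\norm\delta$ is much smaller than $\rho$. By Taylor's formula,
\[
\partial_z\Theta(y,z)=-\frac{(-z)^J}{(J-1)!}\int_0^1(1-s)^{J-1}\Psi^{(J+1)}(y-sz)\dd s.
\]
The segment from $\rho V$ to $Z$ has length at most $\norm\delta$ and lies in $[-\bar Z,\bar Z]$. Minkowski's inequality, \eqref{E:shift} and Lemma \ref{L:below} give, for small $\sigma_0$,
\begin{equation}\label{E:rem}
|B_w|_*\le C\norm\delta\,\E[\bar Z^J\exp(C\bar Z^2)]\le C\norm\delta\sigma^J\le C\sigma\Delta.
\end{equation}

In the first case the left side of \eqref{E:taylor} is $F_w-F_0$. The functions $\phi,\phi',\dots,\phi^{(J-1)}$ are linearly independent, because the Fourier transform of a nontrivial combination is a nonzero polynomial times a function that does not vanish near $0$. Equivalence of norms on their span, with \eqref{E:rem}, yields $\kappa\ge(c-C\sigma)\Delta$. This proves the first claim once $\sigma_0$ is small enough.

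In the second case the left side is $f_w-f_0$, and \eqref{E:shift}--\eqref{E:rem} give $|f_w-f_0|_*\le C\Delta$. As $f$ is an average of the $f_w$, also $|f_w-f|_*\le C\Delta$. Finally, $\log t\le t-1$ gives $\int f_w\log(f_w/f)\le|f_w-f|_*^2$.
\end{proof}

\begin{lemma}\label{L:far}
There is $\rho_0\in(0,\sigma_0/2]$ such that $\kappa(\rho,\delta)\ge c$ whenever $\rho\le\rho_0$ and $\norm\delta\ge\sigma_0/2$.
\end{lemma}

\begin{proof}
Since $|\kappa(\rho,\delta)-\kappa(0,\delta)|\le2\rho\,\E|V|\sup\phi$, it suffices to treat $\rho=0$. Suppose that $\kappa(0,\delta^{(l)})\to0$ with $\norm{\delta^{(l)}}\ge\sigma_0/2$. Pass to a subsequence on which each $\delta_k^{(l)}$ converges to some $\delta_k\in[-\infty,\infty]$. Let $S$ be the set of indices with a finite limit, and note that $1\in S$. Taking limits in $F_w(y)-F_0(y)=\sum_kb_0^w(k)\Phi(y-\delta_k^{(l)})$ shows that $\sum_{k\in S}b_0^w(k)\Phi(y-\delta_k)$ is constant in $y$. Differentiate, take Fourier transforms, and divide by the transform of $\phi$ near $0$. This gives
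\[
\sum_{k\in S}b_0^w(k)\delta_k^j=0\qquad\text{for all }j\ge0\text{ and all }w.
\]
If $S=[K]$, then $\delta$ is a nonzero root of $\Lambda_m(0,\cdot)$. If not, the case $j=0$ shows that the indicator of $[K]\setminus S$ is such a root. Both contradict the definition of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
The Dvoretzky--Kiefer--Wolfowitz inequality, with the constant of \cite{Mas}, states that the empirical distribution function of $l$ iid observations is farther than $t$ from the true one, in supremum norm, with probability at most $2\exp(-2lt^2)$. Under any $(P,g)\in\mathcal P$, the functions $\widehat F_w^g$ estimate the same distribution function. Given $W_1,\dots,W_n$, each is within half of the critical value of it, except with probability at most $\alpha/(r+1)$. This proves honesty.

Now sample from $P_{g,\rho}$. We have $\widehat F_w^h(y)=\sum_k\widehat G_{wk}(y+h_k)$, where $\widehat G_{wk}(y)$ is the fraction of observations in group $w$ with $Y_i\le y$ and $X_i=k$. This is the empirical distribution function of the variable that equals $Y$ when $X=k$ and $+\infty$ otherwise, so the same inequality applies to it. Moreover $n_w\ge\pi_wn/2$ for all $w$ with probability tending to one. Hence, for large $n$, there is an event of probability at least $1-\eta$ on which this bound on the $n_w$ holds and
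\[
\sup_{h\in\G}|T_n(h)-\kappa(\rho,g-h)|\le C_1n^{-1/2}.
\]
Here and below the constants may depend on $\alpha$ and $\eta$, but not on $g$, $\rho$ or $n$.

Work on this event. Let $h\in\hC\cup\{\hat g\}$ and $\delta=g-h$, and assume $\delta\ne0$. Then $\kappa(\rho,\delta)\le C_2n^{-1/2}$; for $\hat g$ this uses $\kappa(\rho,0)=0$. For large $n$, Lemma \ref{L:far} gives $\sigma\le\sigma_0$, and then Lemma \ref{L:compare} gives $\Delta\le C_3n^{-1/2}$. By Lemma \ref{L:below}, one of the following holds with $\ve=C_4n^{-1/2}$:
\[
\rho\le\norm\delta\le\ve^{1/m};\qquad\quad\rho^J\le\ve\ \text{ and }\ \norm\delta\le A\rho;\qquad\quad\norm\delta\le\min\{\rho,\ve\rho^{1-q}\}.
\]
In the first case $\rho^J\le\rho^m\le\ve$. So in each case $\norm\delta\le A\,R(\ve,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $\ve=c_1n^{-1/2}$ with $c_1\in(0,1]$. Take $\delta$ from Lemma \ref{L:above} and put $h=g-\delta$. Since $\sigma\le\rho+C\max\{\ve^{1/m},\rho\}$, we have $\sigma\le\sigma_0$ when $\rho_0$ and $c_1$ are small. Lemma \ref{L:compare} then gives $I\le Cc_1^2/n$.

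Write $P=P_{g,\rho}$ and $\xi=Y-h(X)$. The densities $f_w$ are positive, so we may define a probability measure $Q$ by
\[
\frac{\mathrm dQ}{\mathrm dP}=\frac{f(\xi)}{f_W(\xi)}.
\]
Under $Q$ the pair $(\xi,W)$ has density $f(y)\pi_w$, so $(Q,h)\in\mathcal P$. The Kullback--Leibler divergence $\E_P[\log(\mathrm dP/\mathrm dQ)]$ equals $I$. By Pinsker's inequality,
\[
\mathrm{TV}(P^n,Q^n)\le\sqrt{nI/2}\le Cc_1\le\eta/2
\]
if $c_1$ is small enough.

It remains to make the alternative point identified. Let $Q_0$ be the law under which $(X,W)$ is distributed as under $P$ and $Y=h(X)$. Put $P'=(1-\theta)Q+\theta Q_0$ with $\theta=\eta/(2n)$. Both components give $W$ the same law and make $\xi$ independent of $W$, so $(P',h)\in\mathcal P$. Also $\mathrm{TV}(Q^n,(P')^n)\le n\theta=\eta/2$.

Suppose that $(P',h')\in\mathcal P$. Since $Q\ll P$, the variable $Y-h'(X)$ has no atoms under $Q$. The atomic part of its law under $P'$, given $W=w$, is therefore $\theta$ times the law of $(h-h')(X)$ given $W=w$ under $P$. This cannot depend on $w$. Thus $\Lambda_m(0,h-h')=0$, and $h'=h$.

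By Lemma \ref{L:above} and the monotonicity of $R$, we have $\norm{h-g}\ge cR(cn^{-1/2},\rho)$ for a constant $c$ that does not depend on $n$, $g$ or $\rho$. For (1), note that $P^n(g\in\mathcal C_n)\ge1-\alpha$ and $P^n(h\in\mathcal C_n)\ge1-\alpha-\eta$. So $\mathcal C_n$ contains both points with probability at least $1-2\alpha-\eta$. For (2), an estimate cannot be at distance less than $\norm{h-g}/2$ from both $g$ and $h$, so the two error probabilities sum to at least $1-\eta$.
\end{proof}

\end{document}
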